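# ON THE MODERATE DEVIATIONS OF SCRAMBLED NET QUADRATURE

Claude

*Autonomous unpublished manuscript*

Loh proved that the scrambled $(0,m,s)$ net estimate of the integral of a smooth, nondegenerate function is asymptotically normal. This article determines how far into the tails that approximation remains accurate. Fix the base and a dimension $s\ge2$. Apply nested uniform scrambling to any $(0,m,s)$ net, or to any digital $(t,m,s)$ net with $t$ fixed. Suppose that the mixed partial derivatives of the integrand are Hölder continuous and that the one of order $s$ is not identically zero. We show that the standardized estimate $W$ satisfies $P(W>x)/[1-\Phi(x)]\to1$ for $0\le x=o(m^{1/4})$ if $s=2$, for $0\le x=o(m^{1/2}(\log m)^{-1/4})$ if $s=3$, and for $0\le x=o(m^{1/2})$ if $s\ge4$. For Sobol', Faure and Niederreiter points these zones cannot be enlarged, for any such integrand. The proof gives an expansion of the law of $W$ whose error is a negative power of the sample size.

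*AMS subject classifications.* Primary 60F10; secondary 62E20, 65C05.

*Key words and phrases.* Gaussian chaos, Gram–Charlier expansion, moderate deviations, quasi-Monte Carlo, scrambled net.

## 1. Introduction

Consider the problem of computing $\mu=\int_{[0,1)^s}f(x)\,dx$ from $n$ values of $f$. Owen (1995) suggested averaging $f$ over a $(t,m,s)$ net of $n=b^m$ points whose digits have been randomly permuted. The resulting estimate $\hat\mu$ is unbiased, and for smooth $f$ its variance is $O(m^{s-1}n^{-3})$; see Owen (1997a, b) and the survey Owen (2026). Error statements for $\hat\mu$ depend on the law of
$$W=(\hat\mu-\mu)/\sqrt{\operatorname{Var}\hat\mu}.\tag{1}$$

Loh [(2003), Theorem 2] proved that $W$ is asymptotically standard normal when $t=0$ and $f$ is smooth with a nonzero mixed partial of order $s$. For a truncated version of $W$ he bounded the Kolmogorov distance by $O((\log m/m)^{1/2})$. Basu and Mukherjee (2017) extended the limit theorem to scrambled geometric nets. Nakayama and Tuffin (2024) treated averages of a growing number of independent randomizations. Pan and Owen (2025) studied skewness under linear scrambling, a different randomization from the one considered here.

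A bound of Loh's size controls the ratio of a tail probability to its normal approximation only for $x=O(\sqrt{\log m})$. We know of no published result on this ratio further out. Put
$$r=r_s(m)=m^{-2}\sum_{a=1}^m a^{2-s},\qquad\text{so that}\quad m^{-2}\le r\le m^{-1}.\tag{2}$$
Let $b$, $t$ and $s\ge2$ be fixed, and let $f$ have Hölder continuous mixed partials, that of order $s$ not identically zero. For all $(0,m,s)$ nets and all digital $(t,m,s)$ nets, Theorem 1 gives
$$\frac{P(W>x)}{1-\Phi(x)}=1+O\big(r(1+x)^4\big),\qquad 0\le x\le cr^{-1/4}.\tag{3}$$
For the sequences of Sobol', Faure and Niederreiter, Theorem 3 shows that the relative error is positive and exactly of this order when $2\le x\le cr^{-1/4}$. Their zones of normal approximation are therefore as follows.

| Dimension | Order of $r$ | Zone |
|---|---|---|
| $s=2$ | $1/m$ | $x=o(m^{1/4})$ |
| $s=3$ | $(\log m)/m^2$ | $x=o(m^{1/2}(\log m)^{-1/4})$ |
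| $s\ge4$ | $1/m^2$ | $x=o(m^{1/2})$ |

Both results come from Theorem 2, which under the assumptions of (3) expands the distribution function of $W$ with error $O(n^{-c})$.

The passage from moment bounds to tail ratios is in the tradition of the cumulant method [Saulis and Statulevičius (1991)]. Our main external tool is the moment estimate of Latała (2006) for Gaussian chaos. Its use for non-Gaussian polynomials follows Adamczak and Wolff (2015); see also Bamberger, Krahmer and Ward (2022). The link between fourth cumulants and tensor contractions is familiar from Nualart and Peccati (2005) and Nourdin and Peccati (2015). The ingredients specific to the present problem are bounds on the tensor norms of a net (Lemmas 4 and 5) and a summation over scales, which handles the dependence created by the leading digits.

Section 2 gives the definitions. Section 3 writes the quadrature error as a multilinear form. Section 4 states the theorems and deduces them from three propositions, which are proved in the Appendix.

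We write $[s]=\{1,\dots,s\}$, $\#F$ for cardinality, $|k|$ for the sum of the entries of a multi-index and a prime for transposition. The $L^p$ norm of a random variable is $\|\cdot\|_p$, and the Euclidean norm of a vector or array is $\|\cdot\|$. The standard normal distribution function and density are $\Phi$ and $\phi$. Positive constants $c,C$ may change from line to line and, unless indicated, depend only on $b,s,t,f$. Throughout, $m$ is sufficiently large.

## 2. Homogeneous nets and scrambling

Fix integers $b\ge2$, $s\ge2$ and $t\ge0$. Points are identified with their base $b$ expansions. A *shape* is a vector $k\in\{0,1,\dots\}^s$. An *elementary interval* of shape $k$ is obtained by prescribing the first $k_j$ digits of coordinate $j$, for each $j$.

DEFINITION. Points $a_1,\dots,a_n$, with $n=b^m$, form a *$(t,m,s)$ net* if every elementary interval with $|k|=m-t$ contains $b^t$ of them. We call the net *homogeneous* if, for every $k$, all occupied elementary intervals of shape $k$ contain the same number $N(k)$ of points.

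In a homogeneous net,
$$N(k)=nb^{-|k|}\quad\text{if }|k|\le m-t,\qquad 1\le N(k)\le b^t\quad\text{otherwise}.\tag{4}$$
Every $(0,m,s)$ net is homogeneous. So is every digital net: its digits are linear functions of an index vector, so the occupied intervals of a given shape correspond to the cosets of a subgroup.

DEFINITION. Let $b$ be a prime power and identify the digits with $\mathbb F_b$. Let $Q_1,\dots,Q_s\in\mathbb F_b[x]$ be pairwise coprime, of degrees $d_j\ge1$. Let $\rho_{j,l}$ be rational functions such that, for every $\nu\ge1$, the functions $\rho_{j,1},\dots,\rho_{j,d_j\nu}$ form a basis of $\{q/Q_j^\nu:\deg q<d_j\nu\}$. The associated *generalized Niederreiter net* has one point for each $z\in\mathbb F_b[x]$ of degree less than $m$. Digit $l$ of coordinate $j$ of this point is the coefficient of $x^{-1}$ in the expansion of $z\rho_{j,l}$ in decreasing powers of $x$.

These are digital nets with $t=\sum_j(d_j-1)$. They include the first $b^m$ points of the Sobol', Faure and Niederreiter sequences [Tezuka (1993); Dick and Pillichshammer (2010), Section 8.1].

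A *node* of coordinate $j$ and *level* $l\ge1$ is a string of $l-1$ digits. A point *passes through* the node if its $j$th coordinate begins with that string. Attach independent uniform permutations $\pi_v$ of $\{0,\dots,b-1\}$ to all nodes $v$. The scrambled point $X_i$ has digits $x_{i,j,l}=\pi_v(a_{i,j,l})$, where $v$ is the node of coordinate $j$ and level $l$ through which $a_i$ passes. Each $X_i$ is uniformly distributed, and the counts $N(k)$ are preserved. The estimate is $\hat\mu=n^{-1}\sum_if(X_i)$.

DEFINITION. For $F\subseteq[s]$, let $\partial^F=\prod_{j\in F}\partial/\partial x_j$. The function $f$ is *smooth* if there is $\beta\in(0,1]$ such that every $\partial^Ff$ exists and is Hölder continuous with exponent $\beta$ on $[0,1]^s$.

REMARK. This is Definition 1 of Basu and Mukherjee (2017). Loh (2003) displays the condition only for $F=[s]$, but his Lemma 3 uses it for the lower orders as well. Some condition on the lower orders is needed, because $\partial^{[s]}f$ does not detect summands that depend on fewer than $s$ variables.

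The following assumption is in force for the rest of the article.

**(A)** *The net is a homogeneous $(t,m,s)$ net in base $b$, with $b$, $t$ and $s\ge2$ fixed. The function $f$ is smooth, and $\partial^{[s]}f\not\equiv0$.*

## 3. A multilinear form of the nested ANOVA decomposition

Let $\mathcal M_L$, $L\ge1$, be the space of continuous functions that are affine in each variable separately on every cube of the grid of mesh $b^{-L}$. These spaces increase with $L$. Below, $h$ denotes a linear combination of $f$ and such functions, and
$$\|h\|_*=\max_{F\subseteq[s]}\operatorname{ess\,sup}|\partial^Fh|.$$

Let $E_{j,l}$ average over $x_j$ within the $b$-adic intervals of length $b^{-l}$. Put $D_{j,0}=E_{j,0}$, $D_{j,l}=E_{j,l}-E_{j,l-1}$ and $D_k=\prod_jD_{j,k_j}$. Then $h=\sum_kD_kh$ is the decomposition of Owen (1997a). For $l\ge1$ the operator $D_{j,l}$ averages differences over distances at most $b^{1-l}$, so
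$$\sup|D_kh|\le C\|h\|_*b^{-|k|}.\tag{5}$$
Set $\lambda=n^{1/2}m^{-(s-1)/2}$ and $Z_k(h)=\lambda\sum_iD_kh(X_i)$. The net property gives $Z_k=0$ for $0<|k|\le m-t$. Hence
$$S(h):=\lambda\sum_{i=1}^n\Big[h(X_i)-\int h\Big]=\sum_{|k|>m-t}Z_k(h).\tag{6}$$
From now on, sums over shapes are restricted to $|k|>m-t$. Write $\sigma^2(h)=ES(h)^2$ and $w_k=m^{-(s-1)/2}b^{m-|k|}$. Counting shapes with a given value of $|k|$ shows that
$$\sum_kw_k^2\le C,\qquad \omega_l:=\sum_{k:\,k_j=l}w_k^2\le C/m.\tag{7}$$
For a node $v$ of coordinate $j$ and level $l$, let $U_v$ be the contribution to $\sum_{k:k_j=l}Z_k$ of the points passing through $v$.

LEMMA 1. *Let $\|h\|_*\le1$, $p\ge2$ and $1\le L\le m/2$. For every set $\mathcal K$ of shapes,*
$$\Big\|\sum_{k\in\mathcal K}Z_k\Big\|_p^2\le Cp^s\sum_{k\in\mathcal K}w_k^2.\tag{8}$$
*Moreover,*
$$\sum_{v\text{ of level}>L}\|U_v\|_p^4\le Cp^{2s}b^{-L}m^{-2}.\tag{9}$$

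PROOF. Give each coordinate a formal node of level $0$, through which every point passes. Let $\mathbf v=(v_1,\dots,v_s)$ be nodes with levels $k$. Let $N_{\mathbf v}$ be the number of points passing through all of them, and let $Z_{\mathbf v}$ be the contribution of these points to $Z_k$. By (4), $N_{\mathbf v}\le b^{t+s}$. Thus $Z_{\mathbf v}^2\le Cw_k^2N_{\mathbf v}/n$ by (5).

The variable $Z_{\mathbf v}$ depends only on the permutations at the $v_j$ and their ancestors. It has mean zero with respect to $\pi_{v_j}$ if $k_j\ge1$. Hold the other coordinates fixed and list the nodes of coordinate $j$ by level. Any sum of the $Z_{\mathbf v}$, grouped by $v_j$, is then a martingale whose initial value comes from level $0$. A martingale with initial value $d_0$ and differences $d_1,d_2,\dots$ satisfies [Rio (2009)]
$$\Big\|\sum_{i\ge0}d_i\Big\|_p^2\le(p-1)\sum_{i\ge0}\|d_i\|_p^2.\tag{10}$$
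Applying this once in each coordinate gives $\|\sum Z_{\mathbf v}\|_p^2\le Cp^s\sum w_k^2N_{\mathbf v}/n$ for any collection of tuples. This proves (8).

It also gives $\|U_v\|_p^2\le Cp^s\theta_v\omega_l$, where $\theta_v$ is the fraction of points passing through $v$. At level $l$ these fractions sum to one and are at most $b^{-\min(l-1,m-t)}$. By (7),
$$\sum_{l>L}b^{-\min(l-1,m-t)}\omega_l^2\le Cb^{-L}m^{-2}+Cb^{-m},$$
and (9) follows. □

Let $f^L\in\mathcal M_L$ agree with $f$ at the grid points. On each grid cube, every value of $\partial^Ff^L$ is an average of values of $\partial^Ff$ on that cube. Therefore
$$\|f-f^L\|_*\le Cb^{-\beta L}.\tag{11}$$

Choose unit vectors $\varepsilon_0,\dots,\varepsilon_{b-1}\in\mathbb R^{b-1}$ with mutual inner products $-1/(b-1)$. They satisfy $\sum_a\varepsilon_a=0$ and $\sum_a\varepsilon_a\varepsilon_a'=\frac b{b-1}I$. With $\tau^2=(b^2-1)/12$, define $\xi_v\in\mathbb R^{b-1}$ by
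$$\pi_v(a)-(b-1)/2=\tau\langle\varepsilon_a,\xi_v\rangle,\qquad 0\le a<b.$$
The $\xi_v$ are independent and symmetric, with $E\xi_v\xi_v'=I$ and $\|\xi_v\|^2=b-1$.

Now let $h\in\mathcal M_L$ with $2sL\le m$. Let $\mathcal C$ be the $\sigma$-field generated by the permutations of level at most $L$. Let $\xi_j$ be the concatenation of the $\xi_v$ over the nodes of coordinate $j$ and level greater than $L$. For $l>L$, let $e_{i,j,l}$ be the unit vector, indexed like $\xi_j$, that equals $\varepsilon_{a_{i,j,l}}$ at the level $l$ node of $a_i$ and is zero elsewhere.

A shape $k$ has *type* $(F,\kappa)$ if $F=\{j:k_j>L\}$ and $\kappa=(k_j)_{j\notin F}$. Every shape in (6) has $F\neq\emptyset$. Since $h$ is piecewise multilinear,
$$D_kh(X_i)=b^{-|k|}g_{F,\kappa}(X_i)\prod_{j\in F}\langle e_{i,j,k_j},\xi_j\rangle,\qquad g_{F,\kappa}=\tau^{\#F}b^{|\kappa|}\Big(\prod_{j\notin F}D_{j,\kappa_j}\Big)\partial^Fh.\tag{12}$$
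As in (5), $|g_{F,\kappa}|\le C\|h\|_*$. This function is constant on grid cubes, so the arrays
$$T_k=\lambda b^{-|k|}\sum_ig_{F,\kappa}(X_i)\bigotimes_{j\in F}e_{i,j,k_j}\tag{13}$$
are $\mathcal C$-measurable. Let $T_{F,\kappa}$ be the sum of the $T_k$ of type $(F,\kappa)$, let $T_F=\sum_\kappa T_{F,\kappa}$, and write $T=T_{[s]}$. Then
$$S(h)=\sum_{F\ne\emptyset}S_F,\qquad S_F=\Big\langle T_F,\bigotimes_{j\in F}\xi_j\Big\rangle.\tag{14}$$
Given $\mathcal C$, the $S_F$ are centered and orthogonal, with variances $\|T_F\|^2$. All these arrays are absolutely summable, so inequalities for finite arrays extend to them by truncation.

LEMMA 2. (i) *If $h\in\mathcal M_L$, $2sL\le m$ and all $k_j>L$, then $\|T_k\|$ is nonrandom and is at most $Cw_k\|h\|_*$.*

(ii) $c\le\sigma^2(f)\le C$.

PROOF. Let $I_l$ be the indicator that $a_i$ and $a_{i'}$ share their first $l$ digits in coordinate $j$. Then $\langle e_{i,j,l},e_{i',j,l}\rangle=(bI_l-I_{l-1})/(b-1)$. Only pairs of points in the same grid cube contribute to $\|T_k\|^2$, and all grid cubes hold equally many points. By homogeneity,
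$$\|T_k\|^2=\tau^{2s}w_k^2\,\Gamma_k\int(\partial^{[s]}h)^2,\qquad \Gamma_k=(b-1)^{-s}\sum_{B\subseteq[s]}(-1)^{\#B}b^{s-\#B}N(k-1_B).$$
Here $1_B$ is the indicator vector of $B$, and $\Gamma_k=n^{-1}\|\sum_i\bigotimes_je_{i,j,k_j}\|^2\ge0$ is Owen's gain coefficient. Thus $\|T_k\|^2$ is nonrandom and equals $EZ_k^2$. Part (i) and the upper bound in (ii) follow from (8).

Put $\Lambda(k)=b^{|k|}N(k)$. Its mixed backward difference at $k$ is $b^{|k|}(1-1/b)^s\Gamma_k$. Choose an integer $D$ with $2^sb^{t-D}\le1/2$. Let $|K|=m+sD$, with all $K_j\ge L+D$. Summing over the box $K_j-D<k_j\le K_j$ and using (4), we get
$$b^{|K|}\sum_{k\text{ in the box}}\Gamma_k\ge\sum_B(-1)^{\#B}\Lambda(K-D1_B)\ge b^{|K|}/2.$$
There are at least $cm^{s-1}$ such $K$, and each $k$ lies in at most $D^s$ boxes. Hence $\sigma^2(h)\ge\|T\|^2\ge c\int(\partial^{[s]}h)^2$, with $c$ independent of $L$. Take $h=f^L$ with $L$ fixed and large, and use (8) and (11). □

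By Lemma 2, dividing $f$ by $\sigma(f)$ affects all constants by bounded factors. In the proofs we therefore assume that $\sigma(f)=1$, so that $W=S(f)$.

## 4. Hermite moments and tail probabilities

Our principal result is the following.

THEOREM 1. *Assume* (A). *There are constants $c,C>0$, depending only on $b,s,t,f$, such that for all large $m$ and all $0\le x\le c\sqrt m$,*
$$\left|\frac{P(W>x)}{1-\Phi(x)}-1\right|\le Cr(1+x)^4\exp\{Cr(1+x)^4\}.\tag{15}$$
*The same holds for $-W$.*

Define the Hermite polynomials by $e^{zx-z^2/2}=\sum_pH_p(x)z^p/p!$, and put
$$\gamma_p=EH_p(W)/p!,\qquad\delta_p=m^{-1/2}+(r/p)^{1/4}.$$
Thus $\gamma_1=\gamma_2=0$, $\gamma_3=EW^3/6$ and $\gamma_4=(EW^4-3)/24$.

THEOREM 2. *Assume* (A). *There are constants $c_1,C_1,c,C>0$, depending only on $b,s,t,f$, such that for all large $m$,*
$$|\gamma_p|\le(C_1\delta_p)^p,\qquad 2\le p\le m,\tag{16}$$
*and, with $J=\lfloor c_1m\rfloor$,*
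$$\sup_x\Big|P(W\le x)-\Phi(x)+\phi(x)\sum_{p=3}^J\gamma_pH_{p-1}(x)\Big|\le Cn^{-c}.\tag{17}$$

THEOREM 3. *Assume* (A), *and let the nets be generalized Niederreiter nets with fixed $Q_1,\dots,Q_s$. There is $c>0$, depending also on these polynomials, such that for all large $m$,*
$$\frac{P(W>x)}{1-\Phi(x)}\ge1+crx^4,\qquad2\le x\le cr^{-1/4}.\tag{18}$$
*The same holds for $-W$. Consequently, the ratio tends to $1$ uniformly on $[0,x_m]$ if and only if $x_m=o(r^{-1/4})$.*

For the proofs, let $\mathcal F_L$ be generated by all permutations except those of coordinate $1$ and level greater than $L$. Define
$$R_L(h)=E[S(h)\mid\mathcal F_L]=\sum_{k:\,k_1\le L}Z_k(h),\qquad V_L(h)=\operatorname{Var}(S(h)\mid\mathcal F_L).$$
A *truncation of order* $L\ge2$ is a function
$$h=f^{L-1}+\zeta(f^L-f^{L-1}),\qquad\zeta\in\mathbb R,\quad|\zeta|\le b^{\beta L/2}.$$
It belongs to $\mathcal M_L$, and $\|h\|_*\le C$ by (11).

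PROPOSITION 1. (i) *If $h=f$ or $h$ is a truncation, then $\|S(h)\|_p\le C\sqrt p$ for $1\le p\le2m$.*

(ii) *If $h$ is a truncation of order $L$ and $2\le p\le L\le m/(2s)$, then*
$$\|R_L(h)\|_p\le CL\delta_p,\qquad\|V_L(h)-\sigma^2(h)\|_p\le CL\delta_p^2.$$

PROPOSITION 2. $|\gamma_3|\le Cm^{-5/2}$.

PROPOSITION 3. *Under the assumptions of Theorem* 3, $\gamma_4\ge cr$.

PROOF OF THEOREM 2. Let $\gamma_p(h)$ be the coefficient of $z^p$ in $E\exp\{zS(h)-z^2\sigma^2(h)/2\}$. It is a homogeneous polynomial of degree $p$ in $h$, and $\gamma_p(f)=\gamma_p$.

We begin with a crude bound. Let $h$ be $f$ or a truncation, and let $q\le2m$. Consider
$$e^{-z^2\sigma^2(h)/2}\sum_{a=0}^qES(h)^a\,z^a/a!.\tag{19}$$
By Proposition 1(i), the $p$th coefficient of each factor is at most $(C/\sqrt p)^p$ in absolute value, for every $p\ge1$. The same is true of the product, because $a^a(p-a)^{p-a}\ge(p/2)^p$. In particular, $|\gamma_p(h)|\le(C/\sqrt p)^p$ for $p\le2m$.

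*Step 1: one scale.* We claim that every truncation $h$ of order $L$ satisfies
$$|\gamma_p(h)|\le(C\delta_pL/p)^p,\qquad2\le p\le\min(L,m).\tag{20}$$
If $L>m/(2s)$, this follows from the crude bound, since $p^{-1/2}\le\delta_pm/p$.

Let $L\le m/(2s)$, and write $R=R_L(h)$ and $\Delta=V_L(h)-\sigma^2(h)$. By (14), $S(h)=R+\sum_vU_v$, where $v$ runs over the nodes of coordinate $1$ and level greater than $L$. Here $U_v=\langle y_v,\xi_v\rangle$ with $y_v$ measurable for $\mathcal F_L$. Put $Y=(\sum_v\|y_v\|^4)^{1/2}$. Since $\|y_v\|^2=E[U_v^2\mid\mathcal F_L]$, (9) gives
$$\|Y\|_p^2\le\sum_v\|U_v\|_{2p}^4\le Cp^{2s}b^{-L}m^{-2}.\tag{21}$$
As $p\le L$, it follows that $\|Y\|_p\le C/m\le C\delta_p^2$.

The power series $e^{-z^2\|y_v\|^2/2}E[e^{zU_v}\mid\mathcal F_L]$ is even and has no $z^2$ term. With $u=b\|y_v\|^2z^2$, it is majorized coefficientwise by $e^u-u$, and hence by $\exp(\sum_{q\ge2}u^q/q)$. Also $\sum_v\|y_v\|^{2q}\le Y^q$ for $q\ge2$. By conditional independence, $E[e^{zS(h)-z^2\sigma^2(h)/2}\mid\mathcal F_L]$ is therefore majorized by
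$$\exp(|R|z+|\Delta|z^2)\,(1-bYz^2)^{-1}.$$
Hölder's inequality and Proposition 1(ii) now give
$$|\gamma_p(h)|\le\sum_{i+2j+2q=p}\frac{\|R\|_p^i\,\|\Delta\|_p^j\,\|bY\|_p^q}{i!\,j!}\le(C\delta_p)^p\sum_{a=0}^p\frac{(2L)^a}{a!}\le(C\delta_p)^p\Big(\frac{2eL}p\Big)^p.$$
This proves (20).

*Step 2: summation over scales.* Let $2\le p\le\min(L,m)$. The map $\zeta\mapsto\gamma_p(f^{L-1}+\zeta(f^L-f^{L-1}))$ is a polynomial of degree at most $p$, and it obeys (20) for $|\zeta|\le b^{\beta L/2}$. Markov's inequality says that a polynomial of degree at most $p$ that is bounded by $1$ on $[-A,A]$ has derivative at most $p^2/A$ in absolute value there. Hence
$$|\gamma_p(f^L)-\gamma_p(f^{L-1})|\le p^2b^{-\beta L/2}(C\delta_pL/p)^p.\tag{22}$$
By (8) and (11), $\gamma_p(f^L)\to\gamma_p$ as $L\to\infty$. Apply (20) to $f^p$ and sum (22) over $L>p$, using $L^pb^{-\beta L/4}\le(Cp)^p$. This proves (16).

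*Step 3: large frequencies.* Take $h=f^L$ with $L=\lfloor\epsilon m\rfloor$ and $\epsilon\le1/(2s)$. Proposition 1(ii) with $p=L$, together with $r\le1/m$, gives $\|\Delta\|_L\le C\sqrt\epsilon$. Fix $\epsilon$ so that this is at most $1/12$. Since $\sigma^2(h)\ge3/4$ for large $m$, we have $P(V_L(h)<1/2)\le3^{-L}$.

By symmetry, the conditional characteristic function of $U_v$ at $\theta$ differs from $e^{-\theta^2\|y_v\|^2/2}$ by at most $C\theta^4\|y_v\|^4$. Using (21) with $p=2$, and $\|W-S(h)\|_2\le Cb^{-\beta L}$, we obtain
$$|Ee^{i\theta W}|\le e^{-\theta^2/4}+3^{-L}+C\theta^4b^{-L}+C|\theta|b^{-\beta L}.$$
Thus $|Ee^{i\theta W}|\le e^{-\theta^2/4}+Cn^{-c}$ for $|\theta|\le\Theta:=b^{\beta L/5}$.

*Step 4: inversion.* We have $\delta_p\sqrt p\le(p/m)^{1/2}+(p/m)^{1/4}$. Choose $c_1\le1$ so small that
$$C_1\delta_p\sqrt p\le1/4,\qquad p\le J.\tag{23}$$
Let $G=\Phi-\phi\sum_{p=3}^J\gamma_pH_{p-1}$. Its Fourier–Stieltjes transform is $\hat G(\theta)=e^{-\theta^2/2}\sum_{p=0}^J\gamma_p(i\theta)^p$. From (16), (23) and the inequality $(y/\sqrt p)^p\le e^{y^2/2}$ for $y\ge0$, we get $|\hat G(\theta)|\le2e^{-\theta^2/4}$. In particular, the derivative of $G$ is bounded by an absolute constant.

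By Proposition 1(i), $Ee^{i\theta W}$ differs from its Taylor polynomial of degree $J$ by at most $(C|\theta|/\sqrt J)^{J+1}$. Combining this with the coefficient bound for (19), with $q=J$, gives
$$|Ee^{i\theta W}-\hat G(\theta)|\le3(C_2|\theta|/\sqrt J)^{J+1},\qquad|\theta|\le\theta_0:=\sqrt J/(2C_2),$$
for some constant $C_2$. Esseen's smoothing inequality [Feller (1971), Section XVI.3] bounds the left side of (17) by
$$\frac1\pi\int_{-\Theta}^{\Theta}\frac{|Ee^{i\theta W}-\hat G(\theta)|}{|\theta|}\,d\theta+\frac C\Theta.$$
The range $|\theta|\le\theta_0$ contributes at most $C2^{-J}$. By Step 3, the remaining range contributes at most $Ce^{-\theta_0^2/4}+Cmn^{-c}$. This proves (17). □

PROOF OF THEOREMS 1 AND 3. Let $0\le x\le c\sqrt m$ with $c$ small, and put $y=r^{1/4}(1+x)$. We use the standard bounds
$$x\le\frac{\phi(x)}{1-\Phi(x)}\le1+x,\qquad|H_p(x)|=|E(x+i\eta)^p|\le(x+\sqrt p)^p,$$
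where $\eta$ is standard normal. By (16),
$$\frac{\phi(x)|\gamma_pH_{p-1}(x)|}{1-\Phi(x)}\le(2C_1\delta_p\sqrt p)^p+\Big(\frac{4C_1(1+x)}{\sqrt m}\Big)^p+\Big(\frac{4C_1y}{p^{1/4}}\Big)^p.$$
Sum over $q\le p\le J$, where $q$ is $4$ or $5$. By (23) and $\delta_p\le2r^{1/4}$, the first terms contribute at most
$$\sum_{p\ge q}(Cr^{1/4}\sqrt p)^q\,2^{q-p}\le Cy^q.$$
The second terms form a geometric series with sum at most $Cy^q$. The third terms contribute at most $Cy^qe^{Cy^4}$, because $(8C_1y/j^{1/4})^j\le e^{Cy^4}$ for all $j\ge1$. Finally, $n^{-c}/[1-\Phi(x)]\le Cr^{5/4}\le Cy^q$ if the constant in the range of $x$ is small enough. Hence (17) yields
$$\frac{P(W>x)}{1-\Phi(x)}=1+\frac{\phi(x)}{1-\Phi(x)}\sum_{3\le p<q}\gamma_pH_{p-1}(x)+O(y^qe^{Cy^4}).\tag{24}$$

With $q=4$, (24) and Proposition 2 give (15).

Now take $q=5$ and $x\ge2$, so that $H_3(x)=x^3-3x\ge x^3/4$. By Proposition 3, the term $p=4$ is at least $crx^4$. By Proposition 2, the term $p=3$ is $O(m^{-1/2}rx^3)$. For $y\le1$ the remainder is $O(yrx^4)$. This proves (18) when $y$ is below a small constant.

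Replacing $f$ by $-f$ gives the statements for $-W$. If $x_m=o(r^{-1/4})$, uniform convergence follows from (15). Otherwise, along a subsequence, $[0,x_m]$ contains $\epsilon r^{-1/4}$ for some small fixed $\epsilon>0$, and (18) rules out uniform convergence. □

REMARK. Under (A) with $s\ge4$, the interval $\hat\mu\pm x\sqrt{\operatorname{Var}\hat\mu}$ misses $\mu$ with probability asymptotic to the nominal one whenever the nominal one is $n^{-o(1)}$. This statement uses the true variance. We do not treat estimated variances.

REMARK. Since $r\le1/m$, we may decrease $c$ in Theorem 1 so that the exponent in (15) is at most $1+x^2/4$. Using monotonicity beyond $c\sqrt m$, we get $\sup_x|P(W\le x)-\Phi(x)|=O(r)$ under (A) as a by-product.

## APPENDIX

We refer to the index positions of an array $A$ as its *legs*. For a partition $\mathcal P$ of the legs, let
$$\|A\|_{\mathcal P}=\sup\Big\{\Big\langle A,\bigotimes_{B\in\mathcal P}y_B\Big\rangle:\|y_B\|\le1\Big\}.$$
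One block gives $\|A\|$, and two blocks give an operator norm. Reading $A$ as a matrix with rows indexed by the legs in $B$, let $\|A\|_{(B)}=\|AA'\|^{1/2}$ be its Schatten $4$-norm. It is at most $\|A\|$, and it is unchanged when $B$ is replaced by its complement $B^c$. Write $A\otimes_B\tilde A$ for the contraction of two arrays along their common legs $B$. Standard matrix inequalities give
$$\|A\otimes_B\tilde A\|\le\|A\|_{(B)}\|\tilde A\|_{(B)},\qquad\|A\otimes_B\tilde A\|\le\|A\|_{\{B,B^c\}}\|\tilde A\|.\tag{25}$$
Below, $\eta_j$ and $\tilde\eta_j$ are independent standard Gaussian vectors, independent of the permutations.

LEMMA 3 [Latała (2006), Theorem 1]. *For an array $A$ with $d$ legs and for $p\ge2$,*
$$C_d^{-1}\sum_{\mathcal P}p^{\#\mathcal P/2}\|A\|_{\mathcal P}\le\|\langle A,\eta_1\otimes\dots\otimes\eta_d\rangle\|_p\le C_d\sum_{\mathcal P}p^{\#\mathcal P/2}\|A\|_{\mathcal P},$$
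*where $C_d$ depends only on $d$.*

For a nonrandom vector $y$, a nonrandom matrix $A$ and $p\ge2$, we also have
$$\|\langle y,\xi_j\rangle\|_p\le C\sqrt p\,\|y\|\le C\|\langle y,\eta_j\rangle\|_p,\qquad\|\xi_j'A\xi_j-\operatorname{tr}A\|_p\le C\|\eta_j'A\tilde\eta_j\|_p.\tag{26}$$
The first statement follows from (10). For the second, split $A$ into its diagonal and off-diagonal node blocks. The diagonal part contributes at most $C\sqrt p\,\|A\|$ by (10). In the off-diagonal part, one factor $\xi_j$ may be replaced by an independent copy at the cost of an absolute constant [de la Peña and Giné (1999), Theorem 3.1.1]. The first statement then replaces both factors by Gaussian vectors. Deleting the diagonal blocks at most doubles the Euclidean and operator norms, so Lemma 3 completes the argument.

The next two lemmas use the geometry of the net. Let $2sL\le m$ and fix a type $(F,\kappa)$. For $j\notin F$, let $e_{i,j,\kappa_j}$ be the standard unit vector indexed by the level $\kappa_j$ node of $a_i$. If $\kappa_j=0$, this is the number $1$. Given numbers $|g_i|\le1$, put
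$$A=\lambda\sum_{k\text{ of type }(F,\kappa)}b^{-|k|}\sum_ig_i\bigotimes_{j=1}^se_{i,j,k_j}.\tag{27}$$

LEMMA 4. *If exactly $q$ blocks of a partition $\mathcal P$ of $[s]$ meet $F$, then*
$$\|A\|_{\mathcal P}\le Cm^{-(s-\#F+q-1)/2}.$$

PROOF. Let $A^M$ be the part of $A$ with $|k|=M$, where $M>m-t$. If $\psi$ is constant on the elementary intervals of some shape $K$ with $|K|\le M$, then (4) gives
$$n^{-1}\sum_i\psi(a_i)^2\le b^{t+M-m}\int\psi^2.\tag{28}$$

The definition of $e_{i,j,l}$ makes sense with any point $x$ in place of $a_i$; call the result $e_{j,l}(x)$. For a unit array $y_B$ with legs $B$, put
$$\varphi_{B,k_B}(x)=b^{|k_B|/2}\Big\langle y_B,\bigotimes_{j\in B}e_{j,k_j}(x)\Big\rangle,\qquad k_B=(k_j)_{j\in B}.$$
This function is constant on intervals of shape $k_B$. Distinct $k_B$ differ in a coordinate of $F$, so they give orthogonal functions because $\sum_a\varepsilon_a=0$. The formula for $\sum_a\varepsilon_a\varepsilon_a'$ gives $\sum_{k_B}\int\varphi_{B,k_B}^2\le b^s$. Moreover,
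$$\Big\langle A^M,\bigotimes_By_B\Big\rangle=m^{-(s-1)/2}b^{3(m-M)/2}\,\frac1n\sum_ig_i\sum_{|k|=M}\prod_{B\in\mathcal P}\varphi_{B,k_B}(a_i).\tag{29}$$

Classify the shapes by the first coordinate $j$ at which $k_j$ is maximal, and by the cube of side $M/s^2$ that contains $k$. The number of classes is bounded. Fix a class. Since $k_j\ge M/s>L$, we have $j\in F$. Let $B_0$ be the block containing $j$. Over the class, the maxima of the coordinates outside $B_0$ have sum at most $M-M/s+(s-1)M/s^2\le M$. Thus (28) applies to $\varphi_{B_0,k_{B_0}}$ and also to
$$\psi_{k_{B_0}}=\sum\prod_{B\ne B_0}\varphi_{B,k_B},$$
where the sum is over the shapes of the class with the given $k_{B_0}$.

The terms of $\psi_{k_{B_0}}$ are orthogonal. Each choice of the coordinates outside $B_0$ has at most $M^{\#(B_0\cap F)-1}\le M^{\#F-q}$ completions. Hence
$$\sum_{k_{B_0}}\int\psi_{k_{B_0}}^2\le CM^{\#F-q}.$$
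By the Cauchy–Schwarz inequality and (28), the class contributes at most $Cm^{-(s-1)/2}b^{(m-M)/2}M^{(\#F-q)/2}$ to (29). Summing over the classes and over $M$ proves the lemma. □

LEMMA 5. *Let $h\in\mathcal M_L$, $\|h\|_*\le1$ and $2sL\le m$. Then $\|T\|_{(B)}^4\le Cr$ for every nonempty proper subset $B$ of $[s]$.*

PROOF. Up to a bounded factor, $T$ has the form (27) with $F=[s]$. Let $q=\#B$ and $\bar q=s-q$. The part $T^M$ with $|k|=M$ is a block diagonal matrix, with blocks indexed by $a=|k_B|$ and $\bar a=M-a$. By Lemma 2(i), the squared Euclidean norm of a block is at most
$$Cm^{-(s-1)}b^{2(m-M)}a^{q-1}\bar a^{\bar q-1}.$$

Group the $k_B$ with $|k_B|=a$ by placing their first $q-1$ entries in intervals of length $\bar a/(2s)$. There are at most $C(M/\bar a)^{q-1}$ groups. Within a group, the coordinatewise maxima have sum at most $a+2(q-1)\bar a/(2s)\le M$. In the same way, divide the $k_{B^c}$ into at most $C(M/a)^{\bar q-1}$ groups.

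For one row group and one column group, the sum over $k$ in (29) is a product of two functions, and (28) applies to both. The corresponding submatrix therefore has operator norm at most $Cm^{-(s-1)/2}b^{(m-M)/2}$. It follows that the squared operator norm of the whole block is at most
$$Cm^{-(s-1)}b^{m-M}(M/\bar a)^{q-1}(M/a)^{\bar q-1}.$$
The fourth power of the Schatten norm is at most the product of these two bounds. Since $|q-\bar q|\le s-2$,
$$\|T^M\|_{(B)}^4\le\frac{Cb^{3(m-M)}M^{s-2}}{m^{2(s-1)}}\sum_{a=1}^{M-1}\Big(\frac a{\bar a}\Big)^{q-\bar q}\le\frac{Cb^{3(m-M)}M^{2s-4}}{m^{2(s-1)}}\sum_{a=1}^Ma^{2-s}.$$
Take fourth roots and sum over $M>m-t$. □

Define $K_F=\max_{\mathcal P}m^{(\#\mathcal P-1)/2}\|T_F\|_{\mathcal P}$, where the maximum is over the partitions of $F$.

LEMMA 6. *Let $h\in\mathcal M_L$, $\|h\|_*\le1$, $2sL\le m$ and $2\le p\le2m$. Then*
$$p^{-1/2}\|S_F\|_p+(E\|T_F\|^p)^{1/p}\le CL^s(p/m)^{(s-\#F)/2},\qquad\|K_F\|_{2m}\le CL^s.\tag{30}$$
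*Also, for every realization and with a constant that depends on $L$,*
$$\|T_F\|_{\mathcal P}\le C_Lm^{-(s-\#F+\#\mathcal P-1)/2}.\tag{31}$$

PROOF. Fix $\kappa$. We can write
$$\Big\langle T_{F,\kappa},\bigotimes_{j\in F}\eta_j\Big\rangle=\sum_i\alpha_ig_{F,\kappa}(X_i),$$
where the $\alpha_i$ are independent of the permutations. Let $j\notin F$ with $\kappa_j\ge1$. Condition on everything except the permutations of coordinate $j$ and level $\kappa_j$. By (12), the subtotals belonging to different nodes of that level are independent and centered. By symmetrization and Jensen's inequality, the $L^p$ norm is at most an absolute constant times the norm obtained after multiplying these subtotals by independent standard normal variables. If $\kappa_j=0$, multiplying the whole sum by one such variable does not decrease the norm.

Do this successively for every $j\notin F$. Given $\mathcal C$, the result is a Gaussian chaos whose array is a bounded multiple of one of the form (27). A partition with $q$ blocks meeting $F$ has at most $q+s-\#F$ blocks. Lemmas 3 and 4 bound the norm of this chaos by
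$$C\sqrt p\sum_{q=1}^{\#F}(p/m)^{(s-\#F+q-1)/2}.$$
Summing over $\kappa$, we find that
$$\Big\|\Big\langle T_F,\bigotimes_{j\in F}\eta_j\Big\rangle\Big\|_p\le CL^s\sqrt p\,(p/m)^{(s-\#F)/2}.$$
The bound for $S_F$ follows from (26), applied one coordinate at a time. The other two bounds in (30) follow from the lower bound of Lemma 3, applied given $\mathcal C$, with $p=2m$ for $K_F$.

Finally, $T_{F,\kappa}$ is obtained from a bounded multiple of (27) by contracting the legs outside $F$ with an array of ones. That array has norm at most $b^{sL/2}$, so Lemma 4 gives (31). □

LEMMA 7. *Let $h\in\mathcal M_l$, $\|h\|_*\le1$, $2sl\le m$, $L\ge l$ and $2\le p\le m$. Then*
$$\|V_L(h)-EV_L(h)\|_p\le Cl^{2s}\big(\sqrt{pr}+p/m\big)\le Cl^{2s}p\delta_p^2.$$

PROOF. Use the representation (14) for the grid of mesh $b^{-l}$. For $F\ni1$, project the first leg of $T_F$ onto the levels greater than $L$, keeping the same notation. This increases none of the norms above, and $\|T\|$ remains nonrandom by Lemma 2(i).

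The variable $V_L(h)$ is the squared norm of the vector obtained by contracting each $T_F$, $F\ni1$, with the $\xi_j$, $j\in F\setminus\{1\}$, and adding over $F$. Expand the square as a sum over pairs $F,\tilde F$. For $j\in F\cap\tilde F$ with $j\ne1$, write $\xi_j\xi_j'=I+(\xi_j\xi_j'-I)$. We obtain a bounded number of terms, indexed by $F$, $\tilde F$ and a set $B$ with $1\in B\subseteq F\cap\tilde F$. In each term, the array
$$A=T_F\otimes_BT_{\tilde F}$$
is paired with $\xi_j\xi_j'-I$ for $j\in(F\cap\tilde F)\setminus B$, and with $\xi_j$ for the $j$ that lie in just one of $F,\tilde F$.

If $B=F=\tilde F$, the term is $\|T_F\|^2$. For $F=[s]$ it is constant. For other $F$ its $L^p$ norm is at most $Cl^{2s}p/m$, by (30).

For any other term, (26) and Lemma 3 bound the conditional $L^p$ norm given $\mathcal C$ by $C\sum_{\mathcal P}p^{\#\mathcal P/2}\|A\|_{\mathcal P}$. We distinguish two cases.

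*Case 1: $\mathcal P$ has one block.* If $F=\tilde F=[s]$, then $\sqrt p\,\|A\|\le C\sqrt{pr}$ by Lemma 5. Otherwise we can label the two sets so that $B\ne F$ and $\tilde F\ne[s]$. By (25), $\|A\|\le m^{-1/2}K_F\|T_{\tilde F}\|$. By (30), the $L^p$ norm of $\sqrt p\,\|A\|$ is then at most $Cl^{2s}p/m$.

*Case 2: $\mathcal P$ has at least two blocks.* Suppose that $q_1$ blocks contain only legs of $T_F$, that $q_2$ blocks contain only legs of $T_{\tilde F}$, and that $q_3$ blocks contain legs of both. Choose a unit array for each block, and take the singular value decomposition of each of the $q_3$ mixed arrays. The pairing with $A$ becomes
$$\sum_a\varsigma_a\langle u_a,\tilde u_a\rangle,\qquad\sum_a\varsigma_a^2=1,$$
where $\varsigma_a$ is a product of singular values and $u_a,\tilde u_a$ are arrays with legs $B$.

Each $u_a$ is $T_F$ contracted with $q_1+q_3$ unit arrays, so $\|u_a\|\le K_Fm^{-(q_1+q_3)/2}$. By Bessel's inequality, $\sum_a\|\tilde u_a\|^2$ is at most the squared norm of $T_{\tilde F}$ contracted with its $q_2$ unmixed arrays. This is at most $K_{\tilde F}^2m^{-q_2}$. The Cauchy–Schwarz inequality gives
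$$\|A\|_{\mathcal P}\le K_FK_{\tilde F}\,m^{-\#\mathcal P/2}.$$
Since $p\le m$, we have $p^{\#\mathcal P/2}\|A\|_{\mathcal P}\le K_FK_{\tilde F}\,p/m$. By (30), its $L^p$ norm is at most $Cl^{2s}p/m$.

Thus $V_L(h)$ is within the asserted $L^p$ distance of a constant, and hence of its mean. □

PROOF OF PROPOSITION 1. By (11), a truncation of order $L$ can be written as $h=\sum_{l=1}^Lh_l$, with $h_l\in\mathcal M_l$ and $\|h_l\|_*\le Cb^{-\beta l/2}$. The same holds for $f$, with an infinite sum.

For $2\le p\le2m$ we have $\|S(h_l)\|_p\le Cl^s\sqrt p\,\|h_l\|_*$. This follows from (30) if $2sl\le m$, and from (8) otherwise. Summing over $l$ proves (i).

The map $h\mapsto V_L(h)-EV_L(h)$ is a quadratic form. By Lemma 7 and polarization, its bilinear form at $(h_l,h_{l'})$ has $L^p$ norm at most
$$C\max(l,l')^{2s}\,p\delta_p^2\,\|h_l\|_*\|h_{l'}\|_*.$$
Summing over $l,l'$ gives $\|V_L(h)-EV_L(h)\|_p\le Cp\delta_p^2$. By (7) and (8),
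$$\sigma^2(h)-EV_L(h)=ER_L(h)^2\le C\|h\|_*^2L/m.\tag{32}$$
As $p\le L$, this proves the second bound in (ii).

For the first bound, consider one function $h_l$, scaled so that $\|h_l\|_*\le1$. By (30),
$$\|R_l(h_l)\|_p\le\sum_{F\not\ni1}\|S_F\|_p\le Cl^sp/\sqrt m.$$
Given $\mathcal F_l$, the difference $R_L(h_l)-R_l(h_l)$ is linear in $\xi_1$, with variance $V_l(h_l)-V_L(h_l)$. The mean of this variance is at most $CL/m$, as in (32). By (26) and Lemma 7,
$$\|R_L(h_l)-R_l(h_l)\|_p\le C\sqrt p\,\big(L/m+l^{2s}p\delta_p^2\big)^{1/2}.$$
Thus $\|R_L(h_l)\|_p\le Cl^sL\delta_p\|h_l\|_*$ in general. Summing over $l$ completes the proof. □

PROOF OF PROPOSITION 2. Let $L=\lceil(3/\beta)\log_bm\rceil$. By (8) and (11), replacing $f$ by $h=f^L$ changes the third moment by $O(m^{-3})$.

For $l>L$, change the signs of all $\xi_v$ of coordinate $j$ and level $l$. This preserves the joint law. By (12), it negates $Z_k$ if $k_j=l$ and leaves the other $Z_k$ unchanged. Hence $EZ_{k^1}Z_{k^2}Z_{k^3}=0$ unless, in every coordinate, either all three levels are at most $L$, or two are equal and exceed $L$ while the third is at most $L$. Let $B_\alpha$ be the set of coordinates of the second kind in which $k^\alpha$ has the small level. Let $y_\alpha$ be the sum of the common large levels over $B_\alpha$.

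Fix the disjoint sets $B_1,B_2,B_3$ and all the small levels, which can be done in at most $CL^{3s}$ ways. Fix also $M_\alpha=|k^\alpha|>m-t$, and let $M=\max_\alpha M_\alpha$. These data determine $y_2+y_3$, $y_1+y_3$ and $y_1+y_2$, and hence each $y_\alpha$. For example,
$$y_1=(M_2+M_3-M_1)/2+O(L).$$
If no $B_\alpha$ is empty, then $s\ge3$ and at most $M^{s-3}$ triples of shapes remain. If some $B_\alpha$ is empty, then $M\ge2m-O(L)$ and at most $M^s$ triples remain.

By (8), each triple contributes at most $Cm^{-3(s-1)/2}b^{3m-M_1-M_2-M_3}$. The first case therefore contributes at most $CL^{3s}m^{-(s+3)/2}\le CL^{3s}m^{-3}$ in total. The second contributes $O(b^{-m/2})$. □

PROOF OF PROPOSITION 3. Let $h=f^L$, where $L\ge4$ is a large constant to be chosen last. In this proof $c$ and $C$ do not depend on $L$, and $m$ is large in terms of $L$. By (22),
$$|\gamma_4-\gamma_4(h)|\le CL^4b^{-\beta L/2}r.\tag{33}$$

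*Step 1: Gaussian replacement.* Let $G=\sum_F\langle T_F,\bigotimes_{j\in F}\eta_j\rangle$. Pass from $S(h)$ to $G$ by replacing one $\xi_v$ at a time. At each stage the expression is affine in the vector being replaced, with some coefficient vector $y_v$. The old and new vectors have the same moments up to order three, so the fourth moment changes by at most $CE\|y_v\|^4$. Applying (10) in each coordinate gives
$$E[\|y_v\|^4\mid\mathcal C]\le C\,E[\|y_v\|^2\mid\mathcal C]^2=C\,E[U_v^2\mid\mathcal C]^2.$$
By (9), the total change is at most $Cb^{-L}m^{-2}$. Second moments do not change. By Jensen's inequality,
$$24\gamma_4(h)\ge E\Xi-Cb^{-L}r,\qquad\Xi=E[G^4\mid\mathcal C]-3E[G^2\mid\mathcal C]^2.\tag{34}$$

*Step 2: diagrams.* By Wick's formula, $\Xi$ is a sum of a bounded number of complete contractions of four arrays $T_{F_1},\dots,T_{F_4}$. Each coordinate lies in an even number of the $F_\alpha$, and its legs are matched in pairs. Only those contractions occur whose graph on $\{1,2,3,4\}$ is connected.

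Split the four vertices into two pairs in any way. Let $B_\alpha$ be the set of coordinates joining $\alpha$ to its partner. By (25) and the Cauchy–Schwarz inequality, the contraction is at most $\prod_\alpha\|T_{F_\alpha}\|_{(B_\alpha)}$ in absolute value. By (25) and (31), each factor is at most $C_Lm^{-(s-\#F_\alpha)/2}$. It gains a further factor $m^{-1/4}$ if $B_\alpha$ is a nonempty proper subset of $F_\alpha$. The number $d=\sum_\alpha(s-\#F_\alpha)$ is even.

*Case $d\ge4$.* Some vertex has two distinct neighbors. Pairing it with one of them gives the bound $C_Lm^{-9/4}$.

*Case $d=2$.* We may assume that $F_1=F_2=[s]$ and $F_3=F_4=F=[s]\setminus\{j\}$. Suppose that all coordinates of $F$ use the same matching. By connectedness it is not $12|34$, and the contraction equals $\|T\otimes_FT_F\|^2\ge0$. Otherwise one of the matchings $13|24$ and $14|23$ is used on a nonempty proper subset $B$ of $F$. By Lemma 5, the absolute value is then at most
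$$\|T\|_{(B)}^2\|T_F\|_{(B)}^2\le C_Lr^{1/2}m^{-3/2}.$$

*Case $d=0$.* These terms add up to the conditional fourth cumulant of $\langle T,\bigotimes_j\eta_j\rangle$. Keep $\mathcal C$ fixed. Given $\eta_1,\dots,\eta_{s-1}$, this variable is centered normal with some variance $\Sigma$. Its fourth cumulant is
$$3\operatorname{Var}\Sigma\ge3\operatorname{Var}E[\Sigma\mid\eta_1]=6\|TT'\|^2,$$
where the rows of $T$ are indexed by the first leg.

Since $r\ge m^{-2}$, the three cases give
$$\Xi\ge6\|TT'\|^2-C_Lm^{-1/4}r.\tag{35}$$

*Step 3: test vectors.* Changing the sign of $f$ if necessary, fix a $b$-adic cube $\mathcal E=\prod_j\mathcal E_j$ on whose closure $\partial^{[s]}f\ge c$. Take $L$ so large that $\mathcal E$ is a union of grid cubes. Then $\partial^{[s]}h\ge c$ on $\mathcal E$.

Let $\epsilon=1/(2\sum_jd_j)$, and choose any integers $\nu_1,\dots,\nu_{s-1}$ in $(L,\epsilon m]$. Let $\nu_s$ be the integer for which $m<\sum_jd_j\nu_j\le m+d_s$. Then $\nu_s>L$. Expand in partial fractions:
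$$\prod_jQ_j^{-\nu_j}=\sum_j\frac{q_j}{Q_j^{\nu_j}},\qquad\frac{q_j}{Q_j^{\nu_j}}=\sum_{l\le k_j}u_{j,l}\,\rho_{j,l},\qquad u_{j,k_j}\ne0.$$
Since $q_j$ is coprime to $Q_j$, we have $d_j(\nu_j-1)<k_j\le d_j\nu_j$. Thus all $k_j>L$ and $m-t<|k|\le m+d_s$, and different vectors $\nu$ give different shapes $k=k(\nu)$.

Let $\chi$ be a nontrivial additive character of $\mathbb F_b$, and put $\psi_{i,j}=\chi(\sum_lu_{j,l}a_{i,j,l})$. If $\deg z<m$, then $z\prod_jQ_j^{-\nu_j}$ has degree at most $-2$, so its coefficient of $x^{-1}$ vanishes. Hence $\prod_j\psi_{i,j}=1$ for every $i$.

Within a node of level $k_j$, the character defining $\psi_{i,j}$ sums to zero over the last digit $a$. It can therefore be written as $\langle\varepsilon_a,y\rangle$ with $y\in\mathbb C^{b-1}$ and $\|y\|^2=b-1$, the pairing being bilinear. Assembling these vectors over the nodes, we obtain $\mathcal C$-measurable complex vectors $y_j$, supported on level $k_j$, such that $\|y_j\|\le1$ and
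$$\langle e_{i,j,k_j},y_j\rangle=b^{-k_j/2}\,\psi_{i,j}\,1\{X_{i,j}\in\mathcal E_j\}.$$
By (13),
$$\|T_k'y_1\|\ge\Big|\Big\langle T_k,\bigotimes_jy_j\Big\rangle\Big|=\lambda\tau^sb^{-3|k|/2}\sum_{i:\,X_i\in\mathcal E}\partial^{[s]}h(X_i)\ge cm^{-(s-1)/2}.$$

Call two vectors $\nu$ equivalent if they give the same pair $(\nu_1,q_1)$. Equivalent vectors have the same $k_1$ and the same $y_1$. Testing against $y_1$ shows that every class $\mathcal N$ satisfies
$$\Big\|\sum_{\nu\in\mathcal N}T_{k(\nu)}T_{k(\nu)}'\Big\|\ge cm^{-(s-1)}\,\#\mathcal N.$$
The diagonal block of $TT'$ at level $l$ is $\sum_{k:k_1=l}T_kT_k'$. Positive semidefinite matrices have nonnegative inner products, so
$$\|TT'\|^2\ge cm^{-2(s-1)}\sum_{\mathcal N}(\#\mathcal N)^2.\tag{36}$$

*Step 4: counting classes.* Fix $\nu_1$. There are at least $cm^{s-2}$ vectors $\nu$ with this first entry, and
$$q_1\equiv\prod_{j\ge2}Q_j^{-\nu_j}\pmod{Q_1^{\nu_1}}.$$
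Let $N_0$ be the number of units modulo $Q_1$. Let $N_1$ be the least power of the characteristic of $\mathbb F_b$ that is at least $\nu_1$. Every unit $u$ satisfies $u^{N_0}=1+Q_1w$ for some polynomial $w$. Therefore
$$u^{N_0N_1}=1+(Q_1w)^{N_1}\equiv1\pmod{Q_1^{\nu_1}}.$$
So $q_1$ depends only on $\nu_2,\dots,\nu_s$ modulo $N_0N_1$. By the definition of $\nu_s$, these residues are determined by $\nu_2,\dots,\nu_{s-1}$ modulo $d_sN_0N_1$. Hence there are at most $C\nu_1^{s-2}$ classes with the given $\nu_1$. By (36) and the Cauchy–Schwarz inequality,
$$\|TT'\|^2\ge cm^{-2}\sum_{L<\nu_1\le\epsilon m}\nu_1^{2-s}\ge cL^{-s}r.$$

Combining this with (33)–(35), we obtain
$$\gamma_4\ge\big(cL^{-s}-Cb^{-L}-CL^4b^{-\beta L/2}-C_Lm^{-1/4}\big)\,r.$$
Choose $L$ so that the first three terms have a positive sum, and then take $m$ large. □
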